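# Smoothing Read-Once Decision Diagrams

Claude

*Autonomous unpublished manuscript*

## Abstract

A circuit is *smooth* when the children of each $\oplus$-gate mention the same variables. Every decomposable circuit of size $m$ on $n$ variables can be smoothed in size $O(mn)$. Shih, Van den Broeck, Beame and Amarilli lowered this to $O(m\cdot\alpha(m,n))$ for structured circuits, which include ordered binary decision diagrams. We show that the improvement is lost as soon as a read-once diagram may restart its variable order once. For fixed $\varepsilon>0$ and $c\ge1$, all large $n$, and $n\le m\le n^c$, there is such a diagram for which every equivalent smooth decomposable circuit has size at least $m\cdot\min(n,\sqrt m)^{1-\varepsilon}$. The naive algorithm is therefore optimal, up to a factor $n^\varepsilon$, on read-once diagrams of polynomial size $m\ge n^2$. We also give an $O(m^{3/2}\log n)$ algorithm for diagrams in which every node has a path testing all the variables below it. Our hard diagrams have this property, so the exponent $3/2$ is tight for that class.

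## 1 Introduction

Weighted model counts and marginals can be computed in linear time on a circuit that is deterministic, decomposable and smooth. Compilers usually provide the first two properties. The third is added afterwards, by inserting tautologies $x\oplus -x$ wherever a branch skips a variable. Doing this one variable at a time can multiply the size by the number of variables [Darwiche, 2001].

Shih et al. [2019] observed that in a *structured* circuit the skipped variables form intervals of one fixed order. The range-sum scheme of Chazelle and Rosenberg [1989] then reduces the overhead to the inverse Ackermann function. They also proved a lower bound of $\Omega(m\cdot\alpha(m,n))$ for decomposable circuits. It applies only to algorithms that retain the input gates, and they left unrestricted algorithms open.

In this paper we ask how far structuredness can be relaxed. Ordered binary decision diagrams (OBDDs) are structured, and their standard unstructured generalization is the class of read-once, or *free*, diagrams (FBDDs). We consider FBDDs that are very close to ordered: every path follows one fixed order, apart from at most one restart.

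Our first contribution (Sections 3 and 4) is a lower bound for these *two-pass* diagrams (Theorem 4.1). For polynomial $m\ge n$, smoothing can cost a factor $\min(n,\sqrt m)^{1-\varepsilon}$. The output may be any smooth decomposable circuit. It need not be deterministic, be a diagram, or resemble the input.

Our second contribution (Section 5) is an algorithm that nearly matches this bound on *spanned* diagrams, where each node has a path testing all the variables below it (Theorem 5.1).

Our third contribution (Section 6) is to extend the lower bound to all arithmetic circuits that compute the weighted model count from additions, multiplications and nonnegative constants. Table 1 collects the bounds.

**Table 1.** Worst-case size of an equivalent smooth decomposable circuit, for $n\le m\le n^c$. Both lower bounds hold already for two-pass diagrams.

| Input | Lower bound | Upper bound |
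|---|---|---|
| OBDD | | $O(m\cdot\alpha(m,n))$ [Shih et al., 2019] |
| Spanned FBDD | $m\cdot\min(n,\sqrt m)^{1-\varepsilon}$ | $O(m\cdot\min(n,\sqrt m\log n))$ |
| Any FBDD, $m\ge n^2$ | $m\cdot n^{1-\varepsilon}$ | $O(mn)$ [Darwiche, 2001] |

A factor of order $n$ was known to be necessary when the output must be an OBDD [Bollig and Wegener, 2000] or must keep the input's vtree [Shih et al., 2019]. Those examples are structured, so they become easy once the output is unrestricted.

The closest work without such a restriction compares the cost of building a family of sets with the cost of building their complements. For overlapping unions, nearly maximal gaps are known [Jukna and Sergeev, 2013; Sergeev, 2014]. For disjoint unions, a gap of $N^{1/4-o(1)}$ is known for $N$ subsets of $[N]$ [Jukna and Sergeev, 2021], while complements of sparse families are easy [Kulikov et al., 2019]. These separations do not directly give hard diagrams, because a diagram cannot call a shared conjunction and then return to its caller. We need a separation in which every easy set is the union of just *two* explicitly listed sets.

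Section 2 gives the definitions, Sections 3–6 present the results, and Section 7 concludes. The main technical lemma is proved in the Appendix.

## 2 Background

**Definition 2.1.** A **circuit** is a rooted directed acyclic graph of literals, $\oplus$-gates (disjunctions) and $\otimes$-gates (conjunctions). Gates without children are constants. Its **size** is its number of edges, and $vars_g$ is the set of variables at or below gate $g$.

**Definition 2.2.** A circuit is **decomposable** if the children of each $\otimes$-gate have pairwise disjoint variable sets. It is **smooth** if the children of each $\oplus$-gate have equal variable sets. It is **deterministic** if no assignment satisfies two children of a $\oplus$-gate.

**Definition 2.3.** An **FBDD** is a binary decision diagram in which no path tests a variable twice. It is **two-pass** if there is an order of the variables in which the tests on each path form at most two increasing runs. It is **spanned** if from each node $v$ some path tests all of $vars_v$.

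An OBDD is the case of a single run. Replacing each node by $(x\otimes v_1)\oplus(-x\otimes v_0)$ turns an FBDD into a deterministic decomposable circuit of proportional size.

Like Shih et al., we use *certificates* [Bova et al., 2014]. A certificate is a tree obtained by starting at the root and keeping one child of each $\oplus$-gate and all children of each $\otimes$-gate.

Suppose that the circuit is smooth and decomposable, and that its root mentions every variable. By induction, the part of a certificate below $g$ has exactly one literal for each variable of $vars_g$. The models of the circuit are thus exactly the assignments spelled by its certificates. Exchanging subtrees gives the following standard fact.

**Lemma 2.4.** In such a circuit, suppose that two models have certificates containing the same gate $g$. Then the assignment that follows one model on $vars_g$ and the other model elsewhere is also a model.

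## 3 Smoothing and Gap Systems

We first reduce our task to a problem about sets.

**Definition 3.1.** A **gap system** consists of sets $A_1,\dots,A_M,B_1,\dots,B_M\subseteq[N]$, where $M\ge2$, and a nonempty set $E$ of pairs $(a,b)$ with $A_a\cap B_b=\emptyset$. The **gap** of $e=(a,b)\in E$ is
$$G_e=[N]\setminus(A_a\cup B_b).$$

**Definition 3.2.** A family of sets is **closed** if each member of size at least two is the disjoint union of two nonempty members. The **union complexity** of a gap system is the least size of a closed family containing all its gaps.

**Proposition 3.3.** For a gap system of union complexity $u$, there is a spanned two-pass FBDD with $N+O(\log M)$ variables and size $O(MN+|E|\log M)$ with the following property. If an equivalent smooth decomposable circuit has size $s$, then
$$u=O(s+N+|E|+\log M).$$

*Proof.* **The diagram.** Give the pairs in $E$ distinct binary codewords of odd length $\ell=O(\log M)$, with $\ell\ge3$, such that no three codewords all agree on more than $\ell/2$ positions. Random codewords work, since Hoeffding's inequality bounds the failure probability of a given triple by $\exp(-\ell/8)$.

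The variables, in order, are $\lceil\log_2M\rceil$ index bits, data variables $z_1,\dots,z_N$, then $\ell$ code bits, and a switch $y$. The diagram proceeds as follows, rejecting whenever a check fails.

1. Using a trie, read an index $a$ that occurs as the first entry of a pair in $E$.
2. Check that $z_i=1$ for all $i\in A_a$.
3. Using a trie for this $a$, read the codeword of a pair $(a,b)\in E$.
4. Read $y$. If $y=0$, check that $z_i=1$ for all $i\in B_b$. If $y=1$, check this for all $i\notin A_a$. Then accept.

Each of the at most $3M$ sets is checked by one shared chain, in increasing order. This gives the size bound. The diagram is read-once because $A_a\cap B_b=\emptyset$, and its only restart follows $y$. The branch $y=1$ makes it spanned.

**The smooth circuit.** Take an equivalent smooth decomposable circuit and substitute $y=0$. Conjoin tautologies for the other variables that the root does not mention, and make all $\otimes$-gates have at most two children. The result is smooth and decomposable, with $O(s+N+\log M)$ gates.

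Call the index and code bits the *address*. The models now consist of the address of some $e\in E$, together with data whose zeros lie in $G_e$. Let $\sigma_e$ be the model whose data zeros are exactly $G_e$, and fix a certificate $C_e$ for it.

Call a gate *small* if it mentions fewer than $\ell/2$ code bits, and *large* otherwise. Let $\Lambda_g$ be $vars_g$ for small $g$, and the complement of $vars_g$ for large $g$. In both cases, more than $\ell/2$ code bits lie outside $\Lambda_g$.

We claim that the restrictions $\sigma_e|_{\Lambda_g}$, over all $e$ with $g\in C_e$, take at most two values. Fix one such pair $e_0$. By Lemma 2.4, combining $\sigma_e$ on $\Lambda_g$ with $\sigma_{e_0}$ elsewhere gives a model. The code leaves at most two possibilities for its address. Hence the address part of $\sigma_e|_{\Lambda_g}$ takes at most two values.

Now suppose that $e$ and $e'$ have the same address part on $\Lambda_g$. Combining $\sigma_{e'}$ on $\Lambda_g$ with $\sigma_e$ elsewhere gives a model with the address of $e$. Identifying $i$ with $z_i$, we get $G_{e'}\cap\Lambda_g\subseteq G_e$. By symmetry the two restrictions are equal, which proves the claim.

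**The closed family.** Let $\mathcal R$ consist of the sets $G_e\cap\Lambda_g$ with $g\in C_e$. It has at most two members per gate. Within a certificate $C_e$, these sets decompose as follows.

- The set of a small gate is the disjoint union of the sets of its children, which are small. At a leaf it has at most one element.
- The set of a large gate is the disjoint union of the set of its parent, which is large, and that of its sibling, if any, which is small. At the root it is empty.

Starting from a set of size at least two, follow these decompositions until there are two nonempty parts. This shows that $\mathcal R$ is closed.

Finally, $G_e$ is the disjoint union of the sets of the lowest large gate of $C_e$ and of its children. Adding at most two sets for each $e$ therefore gives a closed family containing all gaps. ∎

We will use closed families only through the next lemma.

**Lemma 3.4.** Suppose that a gap system has union complexity $u$, and let $K\ge2$. There are at most $u$ sets, called *chunks*, with sizes in $[K,2K)$, such that every gap is a disjoint union of chunks and a remainder of size less than $K$.

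*Proof.* Process the closed family by increasing size. A set of size at most one is its own remainder. A larger set inherits the chunks of its two parts, and we unite their remainders. If this union has at least $K$ elements, it becomes a new chunk. Each member creates at most one chunk. ∎

## 4 Lower Bound

**Theorem 4.1.** Fix $\varepsilon>0$ and $c\ge1$. For all sufficiently large $n$ and all $n\le m\le n^c$, there is a spanned two-pass FBDD with at most $n$ variables and size at most $m$ such that every equivalent smooth decomposable circuit has size at least
$$m\cdot\min(n,\sqrt m)^{1-\varepsilon}.$$

Any $MN$ gaps can be built one element at a time with $O(MN^2)$ sets. We show that this is nearly optimal.

**Theorem 4.2.** Fix an integer $L>32$ and a constant $c\ge1$. There is a positive integer $\gamma$ such that the following holds for all large integers $q$. For $N=q^\gamma$ and every $N\le M\le N^c$, some gap system has $|E|\le MN$ and union complexity $\Omega(MN^{2-32/L})$.

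*Proof of Theorem 4.1.* Assume $\varepsilon<1$, take $L\ge64/\varepsilon$, and let $\nu=\min(n,\sqrt m)$. Apply Theorem 4.2 with constant $3c$. Let $N$ be the largest $\gamma$-th power that is at most $\nu/\log^2n$, and let $M=\lfloor m/(N\log^2n)\rfloor$. For large $n$ we have $N\ge\nu/(2\log^2n)$ and $N\le M\le N^{3c}$.

Proposition 3.3 gives a diagram with $N+O(\log n)\le n$ variables and size $O(MN\log n)\le m$. Its smooth decomposable circuits have size $\Omega(MN\cdot N^{1-\varepsilon/2})$, which exceeds $m\nu^{1-\varepsilon}$ for large $n$. ∎

The rest of this section proves Theorem 4.2.

### Unambiguous DNFs

A DNF is *unambiguous* if no input satisfies two of its terms. A *0-certificate* for an input is a set of variables whose values on that input force the DNF to be false. We use the following known result.

**Theorem 4.3** [Göös, 2015]. For every $\Gamma$, there is an unambiguous DNF of some width $w\ge1$ with a falsifying input all of whose 0-certificates have size at least $\Gamma w$.

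Simpler and stronger constructions are due to Balodis et al. [2021] and Pabbaraju [2026]. We follow the latter in viewing a term as a pair of sets.

**Lemma 4.4.** For every $L$, there are an integer $w\ge1$, a finite set $U=U_1\sqcup U_2$, and families $\mathcal T_1,\mathcal T_2$ of subsets of $U$ of size at most $w$, such that:

1. Every member of $\mathcal T_1$ meets every member of $\mathcal T_2$.
2. For $\sigma\in\{1,2\}$, every member of $\mathcal T_\sigma$ meets $U_\sigma$.
3. For $\sigma\in\{1,2\}$, every $H\subseteq U_\sigma$ with $|H|\le h:=2L^2w$ is disjoint from some member of $\mathcal T_\sigma$.

*Proof.* Apply Theorem 4.3 with $\Gamma=4L^2+2$. Discard inconsistent terms, and negate variables so that the falsifying input is all zeros. Write each term as $(P,Z)$, its sets of positive and negative variables. Each $P$ is nonempty. A set meeting every $P$ is a 0-certificate, so the sets $P$ have hitting number at least $2h+2$.

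Put terms into a first group, one at a time, until its sets $P$ have hitting number $h+1$. The remaining terms form a second group, whose hitting number is at least $h+1$ by subadditivity.

Let $U_1,U_2$ be two copies of the variable set. A term of group $\sigma$ contributes to $\mathcal T_\sigma$ the union of its $P$ in $U_\sigma$ and its $Z$ in $U_{3-\sigma}$. This gives (2) and (3). By unambiguity, any two terms contain opposite literals, which gives (1). ∎

### The Construction

Fix these objects and let $d=|U|$. All asymptotics below are for $q\to\infty$, with $L,c,w,d$ fixed. Set
$$r=q^L,\qquad k=Lw,\qquad Q=q^k=r^w,\qquad N=r^k=Q^L=q^{h/2},\qquad K=Q^{10}.$$

Attach to each $i\in[N]$ an independent uniform point $x^i\in[r]^U$. A *profile* is a tuple of subsets of $[r]$, one for each $j\in U$. In a random profile, all elements are included independently, with these probabilities:

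| | $j\in U_1$ | $j\in U_2$ |
|---|---|---|
| left profile $(a_j)$ | $q/r$ (thin) | $1/q$ (thick) |
| right profile $(b_j)$ | $1/q$ (thick) | $q/r$ (thin) |

Draw $M$ left profiles and $M$ right profiles independently, and identify them with their indices. Define
$$A_a=\{i:\exists T\in\mathcal T_1\ \forall j\in T,\ x^i_j\in a_j\},\qquad B_b=\{i:\exists T\in\mathcal T_2\ \forall j\in T,\ x^i_j\in b_j\}.$$

Call $a$ and $b$ *compatible* if $a_j\cap b_j=\emptyset$ for all $j$. By Lemma 4.4(1), compatible pairs satisfy $A_a\cap B_b=\emptyset$.

The idea is that a large set of points has two ways to avoid $B_b$ for many $b$. It could avoid the thin sets, but Lemma 4.4(3) makes this too restrictive for a sample of only $N$ points. Otherwise it must split into parts that each fix some coordinate to a value outside a thick set. We define a signed score that cancels on such parts.

### The Score

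Given $a$ and $b$, let $\zeta_j(i)$ be $q$ if $x^i_j$ lies in the thick set of coordinate $j$, and $0$ otherwise. That thick set is $b_j$ for $j\in U_1$, and $a_j$ for $j\in U_2$. For $I\subseteq U$, write $\zeta_I=\prod_{j\in I}\zeta_j$ and $\xi_I=\prod_{j\in I}(\zeta_j-1)$. Put
$$\varphi_b=\sum_{I\subseteq U_1,\ |I|\le k}\xi_I,\qquad \psi_b=\sum_{I\subseteq U_1,\ |I|\le k}\zeta_I,$$
and define $\varphi_a,\psi_a$ in the same way using $U_2$.

Each summand of $\varphi_b$ satisfies $|\xi_I|\le\prod_{j\in I}(1+\zeta_j)\le\psi_b$, and likewise for $a$. On either side we therefore have
$$1\le\psi\le2^dQ,\qquad|\varphi|\le2^d\psi.\tag{1}$$

With $\eta=8^{-d}/2$, the *score* of an index $i$ is
$$\omega_{ab}(i)=\varphi_a(i)\varphi_b(i)-\eta\,\psi_a(i)\psi_b(i).$$
By (1), $|\omega_{ab}(i)|=O(Q^2)$. The score $\omega_{ab}(S)$ of a set is the sum of the scores of its elements.

The use of signed weights follows the smooth rectangle bound [Jain and Klauck, 2010], and $\varphi$ is a truncated likelihood ratio, as in pseudo-calibration [Barak et al., 2016]. The final count is a weighted form of the argument of Nechiporuk (see [Jukna and Sergeev, 2013]).

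We first show that gaps have positive score on average. Let $W_{ab}$ be the score of $[N]\setminus(A_a\cup B_b)$ if $a,b$ are compatible, and $0$ otherwise.

**Lemma 4.5.** For large $q$, we have $\mathbb E[W_{ab}]\ge4^{-d}N/3$.

*Proof.* Fix an index $i$ and its point. A given value lies in both $a_j$ and $b_j$ with probability $1/r$. So compatibility has probability $(1-1/r)^{rd}\ge4^{-d}$.

Conditioned on compatibility, the variables $\zeta_j(i)$ remain independent. Each has mean $(1-q/r)/(1-1/r)=1-o(1)$. Hence $\varphi_a(i)\varphi_b(i)$ has conditional mean $1+o(1)$.

Without conditioning, $\mathbb E[\psi_a(i)\psi_b(i)]\le2^d$. By Lemma 4.4(2), the event $i\in A_a\cup B_b$ requires some $x^i_j$ to lie in a thin set. The latter event has probability at most $dq/r=o(1)$ and is independent of the thick sets. By (1), discarding the case $i\in A_a\cup B_b$ changes the expected contribution of $\varphi_a\varphi_b$ by $o(1)$.

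Index $i$ therefore contributes at least $4^{-d}-\eta2^d-o(1)=4^{-d}/2-o(1)$. ∎

In contrast, a chunk rarely has positive score in a gap that contains it. To state this, we need one property of the points. Call a subset of $[r]^U$ *local* if it is defined by a conjunction of conditions, each involving at most $w$ coordinates. Call the points *generic* if every local set of density at most $1/N$ contains $x^i$ for fewer than $Q^2$ indices $i$.

There are at most $2^{2^dQ}$ local sets. Each violates the requirement with probability at most $\binom N{Q^2}N^{-Q^2}\le1/(Q^2)!$. So the points are generic except with probability $2^{-\Omega(Q^2)}$.

Call a pair $(a,b)$ *bad* for $S\subseteq[N]$ if $S\cap(A_a\cup B_b)=\emptyset$ and $\omega_{ab}(S)>0$.

**Lemma 4.6.** For large $q$, fix generic points and a set $S$ with $K\le|S|<2K$. For every fixed left profile $a$, a random right profile $b$ makes $(a,b)$ bad for $S$ with probability at most $(MN)^{-3}$. The same holds with the sides exchanged.

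The proof is in the Appendix.

*Proof of Theorem 4.2.* Fix generic points. For each $S$ with $K\le|S|<2K$, the bad pairs form a bipartite graph on the sampled profiles. If this graph has at least $2K^2$ edges, then it contains a star or a matching with $K$ edges.

By Lemma 4.6 and independence, a given star or matching is entirely bad with probability at most $(MN)^{-3K}$. For a star, we condition on its center. There are at most $N^{2K}$ choices of $S$ and $M^{2K}$ choices of the edges. So, except with probability $(MN)^{-K}$,
$$\text{every } S \text{ with } K\le|S|<2K \text{ has fewer than } 2K^2 \text{ bad pairs.}\tag{2}$$

Including the choice of points, (2) fails with probability $o(Q^{-2})$. We always have $|\sum_{a,b}W_{ab}|=O(Q^2M^2N)$. By Lemma 4.5, some outcome thus satisfies both (2) and $\sum_{a,b}W_{ab}\ge4^{-d}M^2N/4$. Fix this outcome.

Take the $MN$ pairs with the largest values of $W_{ab}$, and let $E$ consist of the compatible ones among them. Then
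$$\sum_{e\in E}\omega_e(G_e)\ge4^{-d}MN^2/4.$$

Let $u$ be the union complexity, and decompose the gaps by Lemma 3.4. By (2), each chunk has positive score in fewer than $2K^2$ of the gaps that use it. Every chunk or remainder has score $O(KQ^2)$. Consequently,
$$4^{-d}MN^2/4\ \le\ O(uK^3Q^2)+O(MNKQ^2)\ =\ O(uQ^{32})+O(MNQ^{12}).$$
Since $Q=N^{1/L}$, the last term is $o(MN^2)$, and $u=\Omega(MN^{2-32/L})$. ∎

## 5 Smoothing Algorithm

On spanned diagrams, the exponent $3/2$ cannot be raised. The algorithm uses the folklore ordering of offline range queries known as Mo's algorithm.

**Theorem 5.1.** A spanned FBDD of size $m$ on $n\ge2$ variables has an equivalent smooth, deterministic and decomposable circuit of size $O(m^{3/2}\log n)$.

*Proof.* Let node $v$ test $x$. Since the diagram is spanned and read-once, $v$ has a child $v^*$ with $vars_{v^*}=vars_v\setminus\{x\}$. Let $v'$ be its other child. It suffices to conjoin the branch leading to $v'$ with a smooth tautology on
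$$D_v=vars_{v^*}\setminus vars_{v'}.$$
This preserves determinism and decomposability.

The edges $vv^*$ form a tree once we identify the sinks. Adjacent nodes of this tree have variable sets that differ in one element. Take an Euler tour, of length $O(m)$, and represent each $D_v$ by the positions of $v^*$ and $v'$ on the tour. Moving either position by one step changes the represented set difference by at most one variable.

Cut the tour into blocks of length $\lceil\sqrt m\rceil$. Sort the pairs by the block of their first position, and then by their second position. When we visit the pairs in this order, each position makes $O(m^{3/2})$ steps in total.

During the visit, maintain a balanced binary tree on the variables. Each tree node holds a gate for the conjunction of $x\oplus-x$ over the variables $x$ below it that belong to the current set. Changing one variable creates $O(\log n)$ new gates. When the visit reaches $D_v$, the root holds the required gate. ∎

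## 6 On Bypassing Smoothing

Shih et al. note that no way of avoiding smoothing is known when the weights support only addition and multiplication. For arithmetic circuits, our bound shows that the cost cannot be avoided.

**Corollary 6.1.** For the diagrams of Theorem 4.1, the same lower bound holds for every circuit of additions, multiplications and nonnegative constants that computes
$$\sum_{\text{models }\sigma}\ \prod_{\text{literals }\lambda\in\sigma}w(\lambda)$$
as a polynomial in the literal weights.

*Proof.* Remove gates that compute zero, and then those that do not reach the output. There is no cancellation, so each remaining gate $g$ has a monomial $\mu$ whose product with every monomial of $g$ occurs in the output. Hence every monomial of $g$ has exactly one literal for each variable absent from $\mu$, and no other literals.

The children of a sum thus use equal variable sets, and the children of a product use disjoint ones. By induction, the set used by $g$ is $vars_g$. Reading positive constants as true gives a smooth decomposable circuit with the same models. ∎

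## 7 Conclusion

Near-linear smoothing does not extend from ordered diagrams to read-once diagrams, even when each path restarts the order only once. For polynomial sizes, and up to a factor $n^\varepsilon$, we determined the worst-case cost for all FBDDs with $m\ge n^2$ and for spanned FBDDs with any $m\ge n$.

Two questions remain. For general FBDDs with $m<n^2$, the cost lies between $m^{3/2-\varepsilon}$ and $O(mn)$. Also, our examples are random and have very large constants, and it would be useful to have explicit ones.

## A Proof of Lemma 4.6

The construction is symmetric, so we treat a fixed $a$ and a random $b$. The points are fixed and generic throughout.

Let $p_j$ be the inclusion probability for $b_j$. It equals $1/q$ on $U_1$ and $q/r$ on $U_2$. Write $p_I=\prod_{j\in I}p_j$. A *pattern* on $I$ is an element of $[r]^I$. Its *frequency* in a set $R\subseteq[N]$ is the fraction of $i\in R$ whose point restricts to it. We say that $b$ *covers* $i$ on $I$ if $x^i_j\in b_j$ for all $j\in I$.

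An event is *overwhelmingly likely* if it fails with probability $O(q^{-t})$ for every fixed $t$. All bounds below are uniform in the points, in $S$ and in $a$.

### A.1 Concentration

We need a weak form of polynomial concentration [Kim and Vu, 2000], which has a short direct proof.

**Lemma A.1.** Let $R\subseteq[N]$ be nonempty, let $I\subseteq U$, and let $\delta=O(q^{-1/2})$. Suppose that for every nonempty $I'\subseteq I$, all patterns on $I'$ have frequency at most $\delta p_{I'}$ in $R$. Then it is overwhelmingly likely that $b$ covers a $(1\pm\delta^{1/4})p_I$ fraction of $R$ on $I$.

*Proof.* Let $Y_i=1/p_I$ if $b$ covers $i$ on $I$, and $Y_i=0$ otherwise. Let $Y$ be the average of $Y_i$ over $R$. For fixed $t$,
$$\mathbb E(Y-1)^{2t}=|R|^{-2t}\sum_{i_1,\dots,i_{2t}\in R}\mathbb E\prod_{l=1}^{2t}(Y_{i_l}-1).$$

Join two positions of a tuple when their points agree in some coordinate of $I$. An isolated position gives an independent factor of mean zero. So a tuple with a nonzero contribution has at most $t$ components. At the cost of a factor $(2t)!$, we may consider only tuples in which every position, except the first of its component, is joined to an earlier one.

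Let $I_l\subseteq I$ be the coordinates in which $x^{i_l}$ repeats the value of an earlier point. At least $t$ of the sets $I_l$ are nonempty. We have $\mathbb E\prod_lY_{i_l}=\prod_lp_{I_l}^{-1}$, and no subproduct has a larger expectation. The tuple thus contributes at most $4^t\prod_lp_{I_l}^{-1}$ in absolute value.

There are constantly many sequences $(I_l)$. Fix one and choose the indices in order. If $I_l$ is empty, there are at most $|R|$ choices for $i_l$. Otherwise its pattern on $I_l$ is one of at most $(2t)^d$, which leaves at most $(2t)^d\delta p_{I_l}|R|$ choices.

Hence $\mathbb E(Y-1)^{2t}=O(\delta^t)$. Markov's inequality gives $\Pr[|Y-1|>\delta^{1/4}]=O(\delta^{t/2})$, and $t$ is arbitrary. ∎

### A.2 Splitting into Parts

Call $R\subseteq[N]$ a *part* with *core* $J\subseteq U_1$ if the following hold: $|R|\ge Q^3$, $|J|\le k$, all points of $R$ agree on $J$, and
$$\text{every pattern on } I\subseteq U_1\setminus J \text{ with } |I|\le k \text{ has frequency at most } q^{-2|I|} \text{ in } R.\tag{3}$$

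We find parts by the density-restoring argument used in lifting theorems [Göös et al., 2016].

**Lemma A.2.** Every set of at least $Q^7$ indices contains a part.

*Proof.* Start with the whole set and $J=\emptyset$. While some pattern on a set $I$ violates (3), keep only the indices with that pattern and add $I$ to $J$. The current set always has at least $Q^7q^{-2|J|}$ elements.

Suppose that $|J|$ exceeds $k$ at some time. At the first such time, $|J|\le2k$, so at least $Q^3$ points agree on $J$. They lie in a local set of density at most $r^{-k}=1/N$, which contradicts genericity. The process therefore stops with $|J|\le k$, and its result is a part. ∎

### A.3 Avoiding $B_b$

The next lemma says that, except with negligible probability, a part can avoid $B_b$ only through its core.

**Lemma A.3.** Let $R$ be a part with core $J$. It is overwhelmingly likely that $b$ covers some $i\in R$ on $T\setminus J$, for some $T\in\mathcal T_2$.

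*Proof.* Consider sets $I\subseteq U\setminus J$ with $1\le|I|\le w$. Call a pattern on $I$ *heavy* if its frequency in $R$ exceeds $q^{-1/2}p_I$. Write $I_1=I\cap U_1$ and $I_2=I\cap U_2$. By (3), a heavy pattern has $I_2\ne\emptyset$.

Also by (3), each pattern on $I_1$ has frequency at most $p_{I_1}$. It therefore has at most $q^{1/2}/p_{I_2}$ heavy extensions to $I$. These make up a fraction of its $r^{|I_2|}$ extensions that is at most
$$q^{1/2-|I_2|}\le q^{-|I_2|/2}.\tag{4}$$

Call $i\in R$ *blocked* if, for every $T\in\mathcal T_2$, the point $x^i$ has a heavy pattern on some subset of $T\setminus J$. For a blocked index, we greedily build a list of sets on which its pattern is heavy. Let $H$ be the union of the $U_2$-parts of the sets listed so far. While $|H|\le h$, Lemma 4.4(3) gives a set $T\in\mathcal T_2$ disjoint from $H$, and we append a subset of $T\setminus J$ with a heavy pattern. At the end, the $U_2$-parts of the listed sets are nonempty and pairwise disjoint, and their total size exceeds $h$.

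There are constantly many such lists. For a fixed list, the points of $[r]^U$ that are heavy on all its sets form a local set. Once the coordinates in $U_1$ are fixed, these conditions involve disjoint coordinates. By (4), the local set has density at most $q^{-h/2}=1/N$. Genericity now shows that only $O(Q^2)$ indices are blocked.

Since $|R|\ge Q^3$, at least half of $R$ is unblocked. So there are $T\in\mathcal T_2$ and $R'\subseteq R$, with $|R'|\ge|R|/(2|\mathcal T_2|)$, such that no point of $R'$ has a heavy pattern inside $T\setminus J$. In $R'$, every pattern on a nonempty $I\subseteq T\setminus J$ has frequency at most $2|\mathcal T_2|q^{-1/2}p_I$. Lemma A.1, applied to $R'$ and $T\setminus J$, finishes the proof. ∎

### A.4 Cancellation

**Lemma A.4.** For a part $R$, it is overwhelmingly likely that either $R\cap B_b\ne\emptyset$ or
$$\Big|\sum_{i\in R}\varphi_b(i)\Big|\le O(q^{-1/4})\sum_{i\in R}\psi_b(i).$$

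*Proof.* Let $J$ be the core. By (3), Lemma A.1 applies with $\delta=1/q$ to every $I\subseteq U_1\setminus J$ with $|I|\le k$. Assume that all these conclusions hold, as well as that of Lemma A.3.

For each such $I$, the average of $\zeta_I$ over $R$ is $1\pm q^{-1/4}$. Expanding the product defining $\xi_I$ shows that its average is $O(q^{-1/4})$ when $I$ is nonempty.

For $J'\subseteq J$, the function $\xi_{J'}$ is constant on $R$ and bounded in absolute value by $\psi_b$. Split each index set in the definition of $\varphi_b$ into its parts inside and outside $J$. Since $|J|\le k$, every subset of $J$ occurs as an index set. Hence
$$\sum_{i\in R}\varphi_b(i)=|R|\sum_{J'\subseteq J}\xi_{J'}\ \pm\ O(q^{-1/4})\sum_{i\in R}\psi_b(i).$$

The sum over $J'$ equals $\zeta_J$. If $\zeta_J=0$, we have the stated bound. Otherwise $b$ covers every member of $R$ on $J$. The index given by Lemma A.3 is then covered on all of $T$, so it lies in $B_b$. ∎

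*Proof of Lemma 4.6.* Divide $S$ into at most $2^d$ classes according to the vector $(\zeta_j(i))_{j\in U_2}$. This vector does not depend on $b$, and both $\varphi_a$ and $\psi_a$ are constant on each class. Use Lemma A.2 to remove parts from each class until fewer than $Q^7$ indices remain in it.

There are fewer than $2K$ parts, which is polynomial in $q$. So it is overwhelmingly likely that Lemma A.4 holds for all of them. Assume this, and suppose that $S\cap B_b=\emptyset$.

Multiply the bound for each part by $|\varphi_a|\le2^d\psi_a$, and sum over the parts. By (1), the remaining indices contribute $O(Q^7\cdot Q^2)$. We obtain
$$\sum_{i\in S}\varphi_a(i)\varphi_b(i)\le O(q^{-1/4})\sum_{i\in S}\psi_a(i)\psi_b(i)+O(Q^9).$$
As $\sum_{i\in S}\psi_a(i)\psi_b(i)\ge|S|\ge Q^{10}$, the right side is less than $\eta\sum_{i\in S}\psi_a(i)\psi_b(i)$ for large $q$. Thus $\omega_{ab}(S)<0$.

It is therefore overwhelmingly likely that $(a,b)$ is not bad for $S$. Since $MN$ is polynomial in $q$, the failure probability is at most $(MN)^{-3}$ for large $q$. ∎
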